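# Smoothness Thresholds for Moment-Matching with Arbitrary Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $\bar x=\psi(\bar y)$ on $[0,1]$ may be estimated by $\psi(\pi_n)$, where $\psi$ is an increasing homeomorphism determined by an entropy, and the polynomial $\pi_n$ is fitted to the moments of $\bar x$ up to order $n$. P. Borwein and Lewis proved that $\pi_n\to\bar y$ uniformly, for every admissible $\psi$, when $\bar y$ is analytic to a distance greater than 1 from the interval. We show that the critical smoothness for this conclusion is two derivatives. A Lipschitz derivative suffices, while for a suitable $\psi$, and a function $\bar y$ in every Hölder class of order below 2, the estimates are unbounded. The critical order is 1 on the circle and $d$ on the $d$-sphere. In contrast, for strictly monotone $\bar y$, no rate of convergence of $\pi_n$ is valid for all $\psi$ unless $\bar y$ is analytic in the two open unit discs centred at the endpoints.

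## 1. Introduction

Suppose that the moments $\int_0^1 s^i\bar x(s)\,ds$, $0\le i\le n$, are all we know of a function $\bar x$. Among functions with these moments, the best entropy estimate minimizes a convex integral $\int_0^1\phi(x(s))\,ds$. Under standard hypotheses it has the form $\psi(\pi_n)$, where $\psi=(\phi^*)'$ and $\pi_n$ is a polynomial of degree at most $n$. Many entropies are in use, so it is natural to ask what can be guaranteed for all of them at once.

Convergence in $L_1$ is studied in [4] and [12]. Uniform estimates for the Boltzmann–Shannon entropy and smooth positive densities appear in [2] and [4], and entropies of Fermi–Dirac type are treated in [3]. When $\psi$ is the identity, $\pi_n$ is a partial sum of a Legendre series, and any Hölder exponent above $1/2$ gives uniform convergence (see [6]). The closest result to ours is that of P. Borwein and Lewis [5, Theorem 2.3], which requires no smoothness of $\psi$. They observe that $\pi_n$ interpolates $\bar y=\psi^{-1}(\bar x)$ at $n+1$ points. It therefore converges uniformly if $\bar y$ is analytic to a distance greater than 1 from $[0,1]$.

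Our purpose is to find how much of this hypothesis on $\bar y$ is needed when $\psi$ is arbitrary. For convergence alone, the critical Hölder order is 2 (Section 2). The sufficiency is elementary, and the main result is the counterexample at all lower orders. For a rate of convergence of $\pi_n$, however slow, the distance 1 in [5] cannot be reduced. In Section 3 we prove this, and find the exact worst-case geometric rate for each strictly monotone $\bar y$. Section 4 contains the construction of the divergent estimates, and Section 5 treats the circle and spheres.

Both lower bounds draw on ideas from orthogonal polynomials. In Section 3 we use a weight carried by a dense set of small capacity, a device going back to Ullman (see [11]). In Section 4 we build the example from an analytic function with positive real part, as Aptekarev, Denisov and Tulyakov [1] do for Steklov's problem. In those settings one is free to choose the measure. Here the measure is fixed, and the effect has to come from the nonlinearity.

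## 2. Moment-Matching

We write $\|\cdot\|$ for the supremum norm on $[0,1]$, $\mathcal P_n$ for the real polynomials of degree at most $n$, and $E_n(f)$ for the uniform distance from $f$ to $\mathcal P_n$. The Hölder class of order $\gamma$ is $C^\gamma$.

A *link* is an increasing homeomorphism $\psi:(p,q)\to(\alpha,\beta)$ between open intervals such that
$$\liminf_{r\uparrow q}(q-r)\psi(r)>0\ \text{ if } q<\infty,\qquad \limsup_{r\downarrow p}(r-p)\psi(r)<0\ \text{ if } p>-\infty .$$
These are the assumptions of [5], and every link arises from a strictly convex entropy [5, Section 3]. Let $\bar y:[0,1]\to(p,q)$ be continuous, and put $\bar x=\psi(\bar y)$. By [5, Theorem 2.1], exactly one $\pi_n\in\mathcal P_n$ maps $[0,1]$ into $(p,q)$ and satisfies
$$\int_0^1\big(\psi(\pi_n)-\psi(\bar y)\big)P\,ds=0\quad\text{for all }P\in\mathcal P_n. \tag{1}$$
By [5, Lemma 2.2], it agrees with $\bar y$ at $n+1$ or more points.

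The following proof, like those in [2] and [4], combines an integral estimate with an inequality for polynomials.

**Theorem 2.1.** *Suppose $E_n(\bar y)=O(n^{-2})$, as is the case when $\bar y$ has a Lipschitz derivative. Then, for every link whose domain contains the range of $\bar y$, both $\pi_n\to\bar y$ and $\psi(\pi_n)\to\bar x$ uniformly.*

*Proof.* The statement about Lipschitz derivatives is Jackson's theorem. Let $P_n$ be the best uniform approximation to $\bar y$. Put $E_n=E_n(\bar y)$, $e=\pi_n-\bar y$ and $g=\psi(\pi_n)-\psi(\bar y)$. Since $e$ and $g$ have the same sign, (1) gives
$$\int|g||e|=\int g\,(P_n-\bar y)\le E_n\int|g|.$$
On the set where $|e|\le E_n$, continuity of $\psi$ makes $g$ uniformly $o(1)$. Hence
$$\int|g|\,(|e|-E_n)^+\le\int|g|\,(E_n-|e|)^+=o(n^{-2}). \tag{2}$$

Fix a small $\delta>0$ and suppose $\|\pi_n-P_n\|\ge4\delta$. By Markov's inequality, $|\pi_n-P_n|\ge2\delta$ on an interval of length $1/(4n^2)$. For large $n$ we have $|e|\ge\delta+E_n$ there, so $|g|$ is bounded below there by a positive constant independent of $n$. By (2), this can happen for only finitely many $n$. Thus $\pi_n\to\bar y$ uniformly, and continuity of $\psi$ gives the other assertion. ∎

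The exponent 2 cannot be lowered. We prove the next theorem in Section 4.

**Theorem 2.2.** *For each $\varepsilon>0$ there are a link $\psi:\mathbb R\to\mathbb R$ with $\sup_r|\psi(r)-r|<\varepsilon$, and a function $\bar y\in\bigcap_{\gamma<2}C^\gamma[0,1]$ with $\|\bar y\|<\varepsilon$, such that*
$$\sup_n\|\pi_n\|=\sup_n\|\psi(\pi_n)\|=\infty .$$

As in [5, Theorem 2.3], smoothness refers to $\bar y$. Of $\psi$ and $\bar x$ we assert only continuity. The example can be inserted into any link, including those of Boltzmann–Shannon and Burg.

**Corollary 2.3.** *Let $I$ be a nonempty open interval in the domain of a link $\psi_*$. There are a link equal to $\psi_*$ outside $I$, and an $I$-valued function in $\bigcap_{\gamma<2}C^\gamma[0,1]$, for which neither the polynomials nor the estimates converge uniformly to their targets.*

*Proof.* Choose $[r_0-2\varepsilon,r_0+2\varepsilon]\subset I$, and take $\psi,\bar y,\pi_n$ from Theorem 2.2. Put $\tilde\psi(r_0+r)=\psi_*(r_0)+\lambda\psi(r)$ for $|r|\le\varepsilon$. For small $\lambda>0$, two increasing linear pieces join this function to $\psi_*$ at $r_0\pm2\varepsilon$.

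If the polynomials $\tilde\pi_n$ for $\tilde\psi$ and $r_0+\bar y$ converged uniformly to $r_0+\bar y$, then $\tilde\pi_n-r_0$ would eventually satisfy (1). It would then equal $\pi_n$, which is impossible. Since $\tilde\psi^{-1}$ is continuous, the estimates also fail to converge. ∎

## 3. Rates of Convergence

For $\rho\ge1$ let
$$B_\rho=\{z\in\mathbb C:|z|<\rho\}\cup\{z\in\mathbb C:|z-1|<\rho\}.$$
The role of these two discs in interpolation at arbitrary nodes is classical; see Krylov [8, Chapter 12].

**Lemma 3.1.** *If $\rho>1$ and $\bar y$ is analytic on the closure of $B_\rho$, then $\|\pi_n-\bar y\|\le C\rho^{-n}$, with $C$ independent of $n$ and of the link.*

*Proof.* For $s,t\in[0,1]$ and $z\in\partial B_\rho$,
$$|z-t|^2=(1-t)|z|^2+t|z-1|^2-t(1-t)\ge\rho^2(1-t+t^2)\ge\rho^2|s-t|^2 .$$
Insert this in Hermite's formula for the interpolation error, with contour $\partial B_\rho$. ∎

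This argument uses nothing about the position of the nodes. Nevertheless its rate is the true one.

**Theorem 3.2.** *Let $\rho\ge1$. Suppose $\bar y$ is continuous and strictly monotone on $[0,1]$, and has no analytic extension to $B_\rho$. For every positive sequence $\varepsilon_n\to0$ there is a $C^\infty$ link $\psi:\mathbb R\to\mathbb R$ such that*
$$\|\pi_n-\bar y\|>\varepsilon_n\rho^{-n}\quad\text{for infinitely many }n.$$

*Proof.* We may assume that $\varepsilon_n$ is nonincreasing and at most 1. Analytic extensions of $\bar y$ to the two discs of $B_\rho$ would agree on their intersection. So, after reflecting the interval if necessary, we can find $r\in(0,\rho)$ such that no analytic function on $|z|<r$ agrees with $\bar y$ on $[0,1]\cap[0,r)$. Choose $\eta\in(0,1/4)$ with
$$e^\eta(r+\eta)<(1-2\eta)\rho. \tag{3}$$
Let $\lambda$ be the arcsine probability measure on $[0,1]$, and put
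$$K=[0,\eta],\qquad \sigma=\lambda([1-\eta,1]),\qquad c=\eta/4,\qquad c_1=ce^{\eta\sigma}.$$
Choose $\eta'\in(\eta,1)$ and $b\in(0,1)$ with $(\eta'/4)^{1-b}\le c_1$.

*The link.* Let $(r_j)_{j\ge1}$ be dense in $\mathbb R$, and let $t_j\in[0,1]$ minimize $|\bar y(t)-r_j|$. Set
$$J_0=[0,\eta'],\qquad J_j=\{s\in[0,1]:|s-t_j|\le c^{2^{j+1}/b}\}.$$
Define a monic polynomial of degree $n$ by
$$Q_n(s)=T(s)\prod_{j\ge1}(s-t_j)^{\lfloor b2^{-j}n\rfloor},$$
where $T$ is the monic Chebyshev polynomial of $J_0$ of the remaining degree. That degree is at least $(1-b)n$. Every linear factor of $Q_n$ has modulus at most 1 on $[0,1]$. Hence $\|Q_n\|\le1$, and
$$|Q_n|\le2c_1^n\quad\text{on }J_0\text{ and on every }J_j\text{ with }n\ge2^j/b. \tag{4}$$

Because $\bar y$ is injective, there are smooth functions $w_j:\mathbb R\to[0,1]$, $j\ge0$, with these properties:

- $w_0=1$ near $\bar y(K)$ and outside a bounded set;
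- for $j\ge1$, $w_j$ has compact support and $w_j(r_j)=1$;
- for $j\ge0$, the support of $w_j$ has distance $\delta_j>0$ from $\bar y([0,1]\setminus J_j)$.

For $j\ge1$, choose an integer $n_j\ge2^j/b$ with $\varepsilon_{n_j-1}<\delta_j$. Then choose $b_j>0$ with $b_j\|w_j\|_{C^j}\le2^{-j}e^{-n_j^2}$. Put $b_0=1$ and
$$\psi(v)=\int_0^v\sum_{j\ge0}b_jw_j(t)\,dt.$$
This is a smooth map of $\mathbb R$ onto itself with $0\le\psi'\le2$. Its derivative is positive on a dense set, so it is a link.

Suppose, for a contradiction, that $\|\pi_n-\bar y\|\le\varepsilon_n\rho^{-n}$ for all large $n$. For such $n$ put
$$D_n=\pi_n-\pi_{n-1},\qquad g=\psi(\pi_n)-\psi(\pi_{n-1}),\qquad A_n=\max_K|D_n|.$$
Let $a_n$ be the coefficient of $s^n$ in $D_n$. We have $\|D_n\|\le2\rho^{1-n}$, and so $|a_n|\le4^n$ by Chebyshev's bound on leading coefficients.

*An estimate on $K$.* Write $g=\sum_jg_j$, where $g_j=b_j\int_{\pi_{n-1}}^{\pi_n}w_j$. Each nonzero term has the sign of $D_n$. If $j=0$ or $n_j\le n$, then $g_j$ vanishes outside $J_j$. The other terms have total modulus at most $2e^{-n^2}$. Thus (4) gives
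$$|gQ_n|\le2c_1^n|g|+2e^{-n^2}.$$
By (1), $g$ is orthogonal to $D_n-a_nQ_n\in\mathcal P_{n-1}$. Therefore
$$\tfrac12\|g\|_2^2\le\int gD_n=a_n\int gQ_n\le2|a_n|c_1^n\|g\|_2+2\cdot4^ne^{-n^2},$$
and consequently $\|g\|_2\le4|a_n|c_1^n+2^{n+1}e^{-n^2/2}$.

For large $n$ we have $|D_n|\le|g|$ on $K$. Expansion in Legendre polynomials gives $A_n\le(n+1)\eta^{-1/2}\|D_n\|_{L_2(K)}$. It follows that, for a constant $C$ and all large $n$, either $A_n\le e^{-n^2/3}$ or
$$0<A_n\le Cn\,e^{n\eta\sigma}|a_n|c^n. \tag{5}$$

*Continuation to the disc.* We use standard facts of potential theory [10]. Let
$$G(z)=\int\log|z-t|\,d\lambda_K(t)-\log c,$$
where $\lambda_K$ is the arcsine measure of $K$. The Bernstein–Walsh inequality states that $|D_n(z)|\le A_ne^{nG(z)}$. Also $\int\log|s-z|\,d\lambda(s)\ge-\log4$, with equality for $z\in[0,1]$. Finally, $G\ge\log((1-2\eta)/c)$ on $[1-\eta,1]$. When (5) holds, these facts give
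$$\log(|a_n|c^n)\le\int(\log|D_n|-nG)\,d\lambda\le(1-\sigma)\log A_n+\sigma\log\frac{\|D_n\|c^n}{(1-2\eta)^n}.$$
Combining this with (5), we obtain
$$A_n\le(Cn)^{1/\sigma}\|D_n\|\Big(\frac{ce^\eta}{1-2\eta}\Big)^n .$$

On $|z|\le r$ we have $|D_n(z)|\le A_n((r+\eta)/c)^n$. By (3), this bound decreases geometrically in either of the two cases. Hence $\pi_n$ converges uniformly on $|z|\le r$. Its limit extends $\bar y$, contrary to the choice of $r$. ∎

For strictly monotone $\bar y$, let $\rho_*$ be the supremum of those $\rho\geq 1$ for which $\bar y$ extends analytically to $B_\rho$, with $\rho_*=1$ if there are none. The two results give
$$\sup_\psi\ \limsup_{n\to\infty}\|\pi_n-\bar y\|^{1/n}=1/\rho_* .$$
The case $\rho=1$ of Theorem 3.2 says more. For $\bar y(s)=\log(s+t)$, the convergence is geometric for every link if $t>1$. If $0<t<1$, it still takes place for every link, but can be slower than any prescribed rate. These rates concern the polynomials $\pi_n$ rather than their images $\psi(\pi_n)$.

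Monotonicity cannot simply be omitted. The function $\bar y(s)=1/(2+(2s-1)^2)$ has poles in $B_1$. By symmetry, $\pi_n$ is a polynomial of degree at most $\lfloor n/2\rfloor$ in $t=(2s-1)^2$, and it interpolates $1/(2+t)$ at $\lfloor n/2\rfloor+1$ points of $[0,1]$. The proof of Lemma 3.1 therefore gives a geometric rate for all links.

## 4. Divergent Estimates

We carry out the construction for a family of weights, which will also serve in Section 5. Put $s=\sin^2(\theta/2)$, and identify functions on $[0,1]$ with even $2\pi$-periodic functions of $\theta$. Then $\mathcal P_n$ consists of the cosine polynomials of degree at most $n$. Hölder norms are always taken in the variable $s$. Fix $\nu\ge0$ and let $d\mu=\sin^\nu\theta\,d\theta$ on $[0,\pi]$.

Let $\Psi$ be the set of links $\psi(r)=r+\chi(r)$ in which $\chi$ is odd, bounded, continuous and nondecreasing on $\mathbb R$. For $\psi\in\Psi$ and continuous $y$, define $\pi_n=\pi_n(\psi,y)\in\mathcal P_n$ by
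$$\int\big(\psi(\pi_n)-\psi(y)\big)P\,d\mu=0\quad\text{for all }P\in\mathcal P_n. \tag{6}$$
These are the optimality conditions for a strictly convex coercive function on $\mathcal P_n$, so they have a unique solution. When $\nu=1$ we have $d\mu=2\,ds$. Theorem 2.2 is thus a case of the following result.

**Theorem 4.1.** *For each $\nu\ge0$ and $\varepsilon>0$ there are $\psi\in\Psi$ and $\bar y\in\bigcap_{\gamma<1+\nu}C^\gamma[0,1]$ such that $\sup_r|\psi(r)-r|<\varepsilon$, $\|\bar y\|<\varepsilon$, and $\sup_n\|\pi_n(\psi,\bar y)\|=\infty$.*

Here is the idea. We seek a near-polynomial $z$ in the form of a wave of frequency $n$, with a slowly varying amplitude which is large near $\theta=0$. The residual $\psi(z)-\psi(y)$ is almost orthogonal to $\mathcal P_n$ when a certain product of the amplitudes of $z$ and of the residual is analytic in the disc.

A small steep step in $\psi$ lets us add to the residual any small function with the sign of $z$, at the cost of an arbitrarily small change in $y$. The argument of the analytic product can then approach $\pm\pi/2$, so the product can decay almost like $1/|\theta|$. The weight contributes a further factor $|\theta|^{-\nu}$. An oscillation of size roughly $n^{-1-\nu}$ in $y$ is then enough to sustain the wave.

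We call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. The first lemma allows us to ignore higher harmonics.

**Lemma 4.2.** *Let $0<\lambda<1$ and $C\ge0$. For each $n$, let $\vartheta(\theta)$ and*
$$F(\theta,t)=\operatorname{Re}\big(f(\theta)e^{it}\big)+\sum_{|j|\ge2}f_j(\theta)e^{ijt}$$
*be smooth real functions, $2\pi$-periodic in each variable. Suppose that, uniformly in the variables,*
$$\vartheta^{(k)}=O(n^{\lambda k})\quad(k\ge1),\qquad \partial_\theta^k\partial_t^2F=O(n^{C+\lambda k})\quad(k\ge0).$$
*Put $\Theta=n\theta-\vartheta$. Then*
$$\int_{-\pi}^{\pi}\big[F(\theta,\Theta)-\operatorname{Re}(fe^{i\Theta})\big]Q\,d\theta$$
*is negligible, uniformly over trigonometric polynomials $Q$ of degree at most $n$ with $|Q|\le1$.*

*Proof.* We have $f_j^{(k)}=O(j^{-2}n^{C+\lambda k})$. Hence the $k$th derivative of $f_je^{-ij\vartheta}$ is $O(j^{-2}n^C(|j|n^\lambda)^k)$. If $|j|\ge2$ and $|l|\le n$, then $|jn+l|\ge|j|n/2$. Integrating by parts $k$ times gives
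$$\int_{-\pi}^\pi f_je^{ij\Theta}e^{il\theta}\,d\theta=O\big(j^{-2}n^{C-(1-\lambda)k}\big).$$
Sum over $j$ and $l$, and note that $k$ is arbitrary. ∎

**Lemma 4.3.** *Let $\psi_0\in\Psi$ be smooth, with bounded derivative, and equal to the identity near 0. Let $y_0\in C^\infty[0,1]$ vanish near 0. Let $0<\gamma<1+\nu$ and $M,\varepsilon_0>0$. Then there are $\psi\in\Psi$, a function $y\in C^\infty[0,1]$ vanishing near 0, and an integer $n$, such that*
$$\sup|\psi-\psi_0|<\varepsilon_0,\qquad \|y-y_0\|_{C^\gamma}<\varepsilon_0,\qquad \|\pi_n(\psi,y)\|>M.$$

*Proof.* **Step 1: choices independent of $n$.** Choose $a\in(0,1)$ such that $b=a+\nu$ satisfies $ab>\gamma$. Put
$$A=\sup\psi_0',\qquad \Lambda=1+4\tan(a\pi/2),\qquad H=1+2^\nu(2M+3)\big(A(2M+3)+1\big).$$

A *profile* is a smooth function $f$ with $f(t+\pi)=-f(t)$ and $f(t)\cos t\ge0$. Fix a nonzero even profile $Y$, supported in $(-\pi/4,\pi/4)+\pi\mathbb Z$, with $|Y|\le1/2$. Its first harmonic is $c\cos t$, where $0<c<1$.

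Let $t_0=\arctan(4\Lambda/c)\in(\pi/4,\pi/2)$. A narrow bump symmetric about $t_0$ gives a profile $X$, supported in $(\pi/4,\pi/2)+\pi\mathbb Z$, whose first harmonic is $\cos(t-t_0)$. Write any $\zeta\in\mathbb C$ as $\lambda_1e^{-it_0}+\lambda_2e^{it_0}$ with $\lambda_1,\lambda_2$ real, and set
$$T(\zeta,t)=\lambda_1X(t)+\lambda_2X(-t).$$
This function is real-linear in $\zeta$ and has first harmonic $\operatorname{Re}(\zeta e^{it})$. It vanishes wherever $Y\neq0$, and $T(\bar\zeta,-t)=T(\zeta,t)$. There is a constant $D>0$ such that, for every $\varepsilon>0$, the conditions
$$c\varepsilon/2\le\operatorname{Re}\zeta\le5\varepsilon,\qquad|\operatorname{Im}\zeta|\le2\Lambda\varepsilon \tag{7}$$
make $T(\zeta,\cdot)$ a profile bounded by $D\varepsilon$. Indeed, (7) gives $|\arg\zeta|\le t_0$, so $\lambda_1,\lambda_2\ge0$.

Fix $\varepsilon>0$ with $(D+3)\varepsilon<\min(\varepsilon_0,1)$. Let $\kappa\in(0,1)$ be a number depending only on $\nu,A,M$, to be specified in Step 5. Choose $\delta\in(0,1/2)$ with
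$$2\delta A(4/\kappa)^\nu\le\varepsilon^2. \tag{8}$$

Take $\theta_0\in(0,\pi/2)$ such that $y_0=0$ for $|\theta|\le\theta_0$. Fix three smooth functions:

- an even periodic $\tau$ with values in $[0,1]$, equal to 1 near 0 and to 0 for $\theta_0\le|\theta|\le\pi$;
- an even $\xi:\mathbb R\to[0,1]$, equal to 0 on $[-\frac12,\frac12]$ and to 1 outside $(-1,1)$;
- an odd nondecreasing $R$, with $R(r)=r$ for $|r|\le\frac12$ and $R(r)=1$ for $r\ge2$.

From now on $n$ is large, and
$$S=n^a,\qquad L=(\log n)^2,\qquad \eta_1=(L^3/S)^b,\qquad \eta_2=(L^5/S)^b .$$
Formulas in $\theta$ are given for $|\theta|\le\pi$ and extended periodically. Asymptotic estimates are uniform in $\theta$, and their constants may depend on all the fixed choices. Call a nonvanishing function $f$ *tame* if $f^{(k)}=O(S^k|f|)$ for every $k$. Products and quotients of tame functions are tame, as are sums of positive ones.

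**Step 2: the wave.** We first smooth the weight. Extend $\sin\theta$ from $[0,\pi/2]$ to a smooth function $\sigma$ on $[0,\pi]$ which is positive except at 0 and constant near $\pi$. Put
$$\omega(\theta)=\big[\kappa(1-\xi(S\theta/\kappa))+\xi(S\theta/\kappa)S\sigma(|\theta|)\big]^\nu .$$
Then $\omega$ is tame, $\omega\asymp(1+S|\theta|)^\nu$, and
$$\omega\ge(\kappa/4)^\nu,\qquad \omega\le\kappa^\nu\text{ on }[0,\kappa/S],\qquad \omega=(S\sin\theta)^\nu\text{ on }[\kappa/S,\pi/2]. \tag{9}$$

Using principal branches, define
$$w=S(1-e^{i\theta}),\qquad U=(e^{H/\delta}-1)(1+w)^{-a},\qquad m=\delta\log(1+U).$$
As a function of $e^{i\theta}$, $m$ is analytic on the closed unit disc, with real Taylor coefficients. We have $|\arg U|\le a\pi/2$ and $\log(1+U)=\int_0^1(t+1/U)^{-1}dt$. It follows that
$$|\arg m|\le a\pi/2,\qquad|\operatorname{Im}m|\le2\delta,\qquad0<\operatorname{Re}m\le H. \tag{10}$$
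Moreover $\operatorname{Re}m\asymp|m|\asymp|U|\asymp(1+S|\theta|)^{-a}$. Each derivative of $m$ with respect to $w$ is $O(|U|)$, so $m$ and $\operatorname{Re}m$ are tame. Since $|dm/dw|\le\delta$ in the right half-plane, and $m=H$ at $w=0$,
$$\operatorname{Re}m\ge H-1\quad\text{for }|\theta|\le2/S. \tag{11}$$

For an odd function $f$, the first harmonic of $f(u\cos t)$ is $f^\sharp(u)\cos t$, where
$$f^\sharp(u)=\frac1\pi\int_{-\pi}^\pi f(u\cos t)\cos t\,dt .$$
The function $\psi_0^\sharp$ is smooth and increasing, with $u\le\psi_0^\sharp(u)\le Au$ for $u\ge0$. Define $u_0(\theta)>0$ by
$$u_0\big(\psi_0^\sharp(u_0)+3\varepsilon\big)=\operatorname{Re}m/\omega. \tag{12}$$
The left side is a smooth function of $u_0\in[0,\infty)$, vanishing at 0 and with positive derivative. Its inverse therefore has the form $x\mapsto xG(x)$, with $G$ smooth and positive. The right side of (12) is bounded and tame. Hence $u_0$ is tame, and
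$$u_0\asymp(1+S|\theta|)^{-b}. \tag{13}$$

We also have
$$\frac{m}{\omega u_0}=\psi_0^\sharp(u_0)+3\varepsilon+iv,\qquad v\text{ real},\quad|v|\le\Lambda\varepsilon. \tag{14}$$
Indeed, if $u_0\le\varepsilon/A$, the real part is at most $4\varepsilon$, and the bound on $\arg m$ applies. If $u_0>\varepsilon/A$, then (8)–(10) give $|v|\le\varepsilon$.

Now put
$$u=(u_0+\eta_1)e^{-L(1-\cos\theta)},\qquad Z=m\,e^{i\theta}e^{-2L(1-e^{i\theta})},\qquad\Gamma=\frac Z{\omega u}.$$
Explicitly,
$$\Gamma=\frac{u_0}{u_0+\eta_1}\cdot\frac m{\omega u_0}\cdot e^{i\theta+2iL\sin\theta-L(1-\cos\theta)}. \tag{15}$$
Both $u$ and $\Gamma$ are bounded and tame. Both are negligible where $\tau\ne1$.

Let $\vartheta$ be the conjugate function of $\log u$, which is odd, and put $\Theta=n\theta-\vartheta$. Splitting the conjugate integral at distance $1/S$ from its singularity gives the standard bound
$$\|\tilde f\|_\infty=O\big(\|f\|_\infty\log S+\|f'\|_\infty/S\big).$$
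Applying it to the derivatives of $\log u$, we get $\vartheta^{(k)}=O(n^{\lambda k})$ for $k\ge1$, where we fix $\lambda\in(a,1)$.

The function $W=ue^{i\vartheta}$ and its reciprocal extend analytically into the unit disc, with real Taylor coefficients. Since $W^{(k)}=O(n^{\lambda k})$, the sum of the moduli of the coefficients of $W$ of index above $2n$ is negligible. As $u\cos\Theta=\operatorname{Re}(e^{-in\theta}W)$, it follows that $E_n(u\cos\Theta)$ is negligible. So is $E_n(y_0)$. Consequently
$$z=y_0+\tau u\cos\Theta\quad\text{is uniformly bounded, and }E_n(z)\text{ is negligible.} \tag{16}$$

On the other hand, $\omega\Gamma e^{i\Theta}=e^{in\theta}Z/W$, and $Z/W$ extends to an analytic function vanishing at the origin. Only frequencies above $n$ occur in this product. Its real part is even, so
$$\int_0^\pi\omega\operatorname{Re}(\Gamma e^{i\Theta})\,Q\,d\theta=0\quad\text{for all }Q\in\mathcal P_n. \tag{17}$$

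**Step 3: a residual with the required first harmonic.** Let $\psi_1(r)=\psi_0(r)+\varepsilon R(r/\eta_2)$. For large $n$,
$$\psi_1(\eta_2r)=(\eta_2+\varepsilon)r\quad\text{when }|r|\le\tfrac12. \tag{18}$$
Define
$$\zeta(\theta)=\Gamma-\psi_1^\sharp(u)+(\eta_2+\varepsilon)\,c\,\xi(L^4\theta),$$
$$F(\theta,t)=\psi_1(u\cos t)-(\eta_2+\varepsilon)\,\xi(L^4\theta)Y(t)+T(\zeta(\theta),t).$$
The function $F$ has only odd harmonics in $t$, and the first is $\operatorname{Re}(\Gamma e^{it})$. Also $F(-\theta,-t)=F(\theta,t)$.

We claim that $\zeta(\theta)$ satisfies (7) for every $\theta$ once $n$ is large. We use (13)–(15) in three ranges.

(i) If $|\theta|\le L^{-4}$, then $\eta_1=o(u_0)$ and $u=u_0(1+o(1))$, and the exponential in (15) tends to 1. Thus
$$\zeta=3\varepsilon+iv-\varepsilon R^\sharp(u/\eta_2)+c\varepsilon\,\xi(L^4\theta)+o(1),$$
where $0\le R^\sharp(u/\eta_2)\le4/\pi$.

(ii) If $L^{-4}\le|\theta|\le L^{-2}$, then $u=o(\eta_2)$, so $\psi_1^\sharp(u)=o(1)$. The exponential still tends to 1, and
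$$\zeta=\frac{u_0}{u_0+\eta_1}(3\varepsilon+iv)+c\varepsilon+o(1).$$

(iii) If $|\theta|\ge L^{-2}$, then again $u=o(\eta_2)$, and also $u_0=o(\eta_1)$. Hence $\Gamma=o(1)$ and $\zeta=c\varepsilon+o(1)$.

In each range (7) follows.

Next we check the hypotheses of Lemma 4.2. The $k$th derivative in $\theta$ of $\psi_1(u\cos t)$ is a finite combination of the functions $((r\,d/dr)^j\psi_1)(u\cos t)$, with coefficients which are $O(S^k)$ and independent of $t$. Each $(r\,d/dr)^j\psi_1$, together with its first two derivatives, is $O(\eta_2^{-2})$ on bounded sets. This also controls the derivatives of $\psi_1^\sharp(u)$, and hence those of $\zeta$. We obtain
$$\partial_\theta^k\partial_t^2(\tau\omega F)=O(\eta_2^{-2}S^{\nu+k}).$$
Apply Lemma 4.2 to $\tau\omega F$. Since $(1-\tau)\omega\Gamma$ is negligible, (17) shows that
$$\int_0^\pi\tau\omega F(\theta,\Theta)\,Q\,d\theta\quad\text{is negligible, uniformly for }Q\in\mathcal P_n,\ \|Q\|\le1. \tag{19}$$

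**Step 4: the link and the data.** Put
$$y_1=y_0+\eta_2\,\tau\,\xi(L^4\theta)\,Y(\Theta).$$
The added term is even and is supported in $L^{-4}/2\le|\theta|\le\pi/2$. Since $d/ds=(2/\sin\theta)\,d/d\theta$, its $k$th derivative in $s$ is $O(\eta_2(nL^4)^k)$. Interpolating between integer orders gives
$$\|y_1-y_0\|_{C^\gamma}=O\big(n^{\gamma-ab}L^{5b+4\gamma}\big)\to0 .$$

Where $\tau=0$ we have $z=y_1$. Where $\tau\neq0$ we have $y_0=0$, and where $\tau\ne1$ the ratio $u/\eta_2$ is negligible. So, by (18), up to a uniformly negligible error,
$$\psi_1(z)-\psi_1(y_1)=\tau F(\theta,\Theta)-\tau T(\zeta,\Theta). \tag{20}$$

We supply the missing term $\tau T$ by a steep step in the link. Let
$$h_*=\operatorname{sgn}z-\frac{\tau T(\zeta,\Theta)}{D\varepsilon}.$$
By (7), $\tau T$ is bounded by $D\varepsilon$, and it has the sign of $z$ wherever it is nonzero. Hence $|h_*|\le1$. Wherever $y_1\ne0$, we have $\tau T=0$ and $\operatorname{sgn}z=\operatorname{sgn}y_1$, so $h_*=\operatorname{sgn}y_1$ there.

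Since $R$ is Lipschitz and maps $[-2,2]$ onto $[-1,1]$, there is a smooth $h$, supported in $(0,\pi)$, with $\int|R(h)-h_*|\,d\mu<e^{-n}$. For $\ell>0$ put
$$\psi(r)=\psi_1(r)+D\varepsilon R(r/\ell),\qquad y=y_1+\ell h .$$
Then $\psi\in\Psi$ and $\sup|\psi-\psi_0|\le(D+1)\varepsilon<\varepsilon_0$. The function $y$ is smooth on $[0,1]$ and vanishes near 0.

Let $\ell\downarrow0$ with $n$ fixed. Then $R(z/\ell)\to\operatorname{sgn}z$. Where $y_1\ne0$ we have $R(y/\ell)\to h_*$, and elsewhere $R(y/\ell)=R(h)$. By (20) and dominated convergence, for each large $n$ we can choose $\ell$ so small that $\|y-y_0\|_{C^\gamma}<\varepsilon_0$ and
$$\int\big|\psi(z)-\psi(y)-\tau F(\theta,\Theta)\big|\,d\mu\quad\text{is negligible.} \tag{21}$$

**Step 5: the estimate must be large.** Suppose that $\pi_n=\pi_n(\psi,y)$ satisfies $\|\pi_n\|\le M$ for arbitrarily large $n$. Let $P\in\mathcal P_n$ be the best uniform approximation to $z$, and put $Q=P-\pi_n$. Both $Q$ and $\psi(z)-\psi(\pi_n)$ are bounded independently of $n$.

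Write $\approx$ for equality up to a negligible term. Since $\psi(r)-r$ is nondecreasing,
$$\begin{aligned}
\int(z-\pi_n)^2d\mu&\le\int\big(\psi(z)-\psi(\pi_n)\big)(z-\pi_n)\,d\mu\\
&\approx\int\big(\psi(z)-\psi(y)\big)Q\,d\mu&&\text{by (16), (6)}\\
&\approx\int\tau F(\theta,\Theta)\,Q\,d\mu&&\text{by (21)}\\
&\approx\int_0^{\kappa/S}F(\theta,\Theta)\,Q\,\big(\sin^\nu\theta-S^{-\nu}\omega\big)\,d\theta&&\text{by (19), (9).}
\end{aligned}$$
On $[0,\kappa/S]$, relations (9), (10) and (12) give $u_0^2\le H(4/\kappa)^\nu$. For large $n$ we also have there
$$u\le u_0+1,\quad|F|\le Au+1,\quad|Q|\le u+M+1,\quad|\sin^\nu\theta-S^{-\nu}\omega|\le(\kappa/S)^\nu .$$
Therefore
$$\int(z-\pi_n)^2d\mu\le\big(C_1\kappa+o(1)\big)S^{-1-\nu}, \tag{22}$$
where $C_1$ depends only on $\nu,A,M$.

On $[1/S,2/S]$ we have $\omega\le2^\nu$. By (11) and (12), $u_0(Au_0+1)\ge2^{-\nu}(H-1)$ there, so $u_0\ge2M+3$. Thus for large $n$, on this interval, $z=u\cos\Theta$ with $u\ge2M+2$.

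Since $\Theta'=n(1+o(1))$ and $n/S\to\infty$, we have $|\cos\Theta|\ge\frac12$ on at least half of the interval. At those points $|z-\pi_n|\ge1$ and $\sin\theta\ge1/(2S)$. Hence
$$\int(z-\pi_n)^2d\mu\ge(2S)^{-1-\nu}.$$
This contradicts (22) if $\kappa$ is chosen in Step 1 with $C_1\kappa<2^{-2-\nu}$. ∎

*Proof of Theorem 4.1.* The set $\Psi$ is complete in the metric $\sup|\psi-\tilde\psi|$. The links $\psi_0$ allowed in Lemma 4.3 are dense in it. To see this, note that $\chi$ is uniformly continuous, replace it by $\chi(\operatorname{sgn}(r)(|r|-t)^+)$ for a small $t>0$, and mollify with a narrow even kernel.

Let $\mathcal Y$ be the closure, in the Fréchet space $\bigcap_{\gamma<1+\nu}C^\gamma[0,1]$, of the smooth functions vanishing near 0. For fixed $n$, the map $(\psi,y)\mapsto\pi_n$ is continuous on $\Psi\times\mathcal Y$. Indeed, for two such pairs, (6) shows that $Q=\pi_n-\tilde\pi_n$ satisfies
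$$\int Q^2d\mu\le\int\big(\psi(\pi_n)-\psi(\tilde\pi_n)\big)Q\,d\mu\le\big(\|\psi(y)-\tilde\psi(\tilde y)\|+\sup|\psi-\tilde\psi|\big)\int|Q|\,d\mu .$$

The set of pairs with $\sup_n\|\pi_n\|>M$ is therefore open, and by Lemma 4.3 it is dense. By Baire's theorem, $\sup_n\|\pi_n\|=\infty$ on a dense subset of $\Psi\times\mathcal Y$. Choose a pair in this subset close to the identity link and the zero function. ∎

Since $\psi(r)-r$ is bounded, the estimates $\psi(\pi_n)$ are unbounded as well. Taking $\nu=1$ proves Theorem 2.2.

## 5. The Trigonometric and Spherical Cases

Replace $[0,1]$ by the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ with surface measure, and $\mathcal P_n$ by the restrictions of polynomials of degree at most $n$. The case $d=1$ is the trigonometric moment problem.

We consider links defined on all of $\mathbb R$. For continuous $\bar y$, the function $\bar x=\psi(\bar y)$ takes values in a compact subset of $(\alpha,\beta)$. The strictly convex function $P\mapsto\int(\phi^*(P)-\bar xP)$ is then coercive on $\mathcal P_n$, so the analogue of (1) has a unique solution $\pi_n$.

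**Theorem 5.1.** *Let $d\ge1$.*

(a) *Suppose $E_n(\bar y)=O(n^{-d})$, as is the case when $\bar y\in C^d(\mathbb S^d)$. Then $\pi_n\to\bar y$ and $\psi(\pi_n)\to\bar x$ uniformly for every link defined on $\mathbb R$.*

(b) *There are $\psi\in\Psi$ and $\bar y\in\bigcap_{\gamma<d}C^\gamma(\mathbb S^d)$ for which $\pi_n$ and $\psi(\pi_n)$ are unbounded in the uniform norm.*

*Proof.* (a) The statement about $C^d$ is Jackson's theorem on the sphere [9]. Bernstein's inequality on great circles shows that any $P\in\mathcal P_n$ has at least half its maximum modulus on a cap of radius $1/(2n)$. Such a cap has measure of order $n^{-d}$. The proof of Theorem 2.1 now applies, with $n^{-d}$ in place of $n^{-2}$.

(b) Apply Theorem 4.1 with $\nu=d-1$, and let $\theta$ be the distance from a pole. Since $s=(1-\cos\theta)/2$ is smooth on the sphere, $\bar y$ has the stated regularity. By uniqueness, $\pi_n$ is invariant under the orthogonal maps fixing the pole. It is therefore a polynomial in $s$ of degree at most $n$, and it is the solution of (6). ∎

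For the identity link, any Hölder order above $(d-1)/2$ suffices [6]. On the circle in particular, the Fourier series of every Hölder continuous function converges uniformly [7], whereas no Hölder order below 1 for $\bar y$ suffices for all entropies.

Finally, the proofs in Section 3 use only that the measure in (1) is finite and dominates a positive multiple of Lebesgue measure. They therefore apply to even functions on the circle. In the variable $t=\cos\theta$, the region $B_1$ becomes $\{|t-1|<2\}\cup\{|t+1|<2\}$. Thus the distance 2 in [5, Section 4] cannot be reduced if $\pi_n$ is to have a rate of convergence valid for every link.
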